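# Convexity and Efficiency of Nonparametric Maximum Likelihood in Window Censored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary semi-Markov process with finitely many states is observed through independent windows, each censored at both ends. We study the unsmoothed nonparametric maximum likelihood estimator, admitting reducible chains and infinite sojourns as limiting cases. For every sample, maximizing the likelihood is equivalent to a finite convex program, and the fitted values are unique. For $n$ windows of common length $T$, the estimator is asymptotically normal and efficient for the transition matrix, the mean sojourn times, and the sojourn distributions on any $[0,t_0]$ with $t_0<T$. We assume only that the true chain is irreducible and that sojourn times are positive with finite mean. The results include window censored renewal processes.

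*Keywords:* Semi-Markov process; stationarity; window censoring; nonparametric maximum likelihood; geometric programming; semiparametric efficiency.

*Running headline:* Efficient Estimation in Stationary SMPs

## 1 Introduction

Let $W(t)$ record the condition of a repairable system that moves among the states $\mathcal K=\{1,\dots,k\}$. We model it as a semi-Markov process. Many independent copies have been running for a long time, and each is watched during a window $[0,T]$. The first and last sojourns in a window are incomplete, and some windows show no transition at all. We wish to estimate the law of the system as precisely as these data allow.

Gill (1980) gave the limit theory of product-limit estimators for right censored Markov renewal processes. Those estimators do not use stationarity. The full stationary likelihood of a renewal process was studied by Vardi (1982) in discrete time and by Soon and Woodroofe (1996), who proved consistency in continuous time. Gill and Keiding (2010) describe this estimator as fully efficient but hard to compute. We know of no proof of its asymptotic normality.

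Limit theorems are available for simpler length-biased designs (Vardi and Zhang, 1992; Asgharian and Wolfson, 2005). Windows are harder, because complete sojourns become rare as their length approaches $T$. In the related line segment problem, this singularity led van der Laan (1996) to group the data, and Gill and Keiding (2010) list the limit law of the ungrouped estimator as unknown.

Our starting point is Alvarez (2005), who introduced the problem for $k$ states. He modelled the log-hazards by splines and maximized a penalized likelihood by a conjugate directions search. He proved Hellinger consistency of a sieve version, assuming continuous log-hazards that are constant beyond $T$. Several states bring new difficulties. The likelihood involves the stationary distribution of the unknown chain, and the destination of the last sojourn is missing.

We obtain two results.

1. For every sample, the nonparametric likelihood can be maximized globally by a convex program (Theorem 4.1).
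2. For windows of a common length $T$, the maximizer is asymptotically normal and efficient for the transition matrix, the mean sojourn times, and the sojourn distributions on $[0,t_0]$, $t_0<T$ (Theorem 5.1).

The second result assumes only irreducibility and positive sojourn times with finite mean. It needs no density, tail model, grouping or tuning parameter. The sojourn distributions may have atoms, and their supports may end before, at or after $T$.

Section 2 describes the process and what a window identifies, and Section 3 defines the estimator. Section 4 presents the convex program. Efficiency is stated in Section 5 and proved in Section 6. The Appendix proves Theorem 4.1 and three lemmas.

## 2 Stationary semi-Markov processes

### 2.1 Construction and flows

After entering $i$, the process stays for a time in $dx$ and then moves to $j$ with probability $Q_{ij}(dx)$. Let $\theta_{ij}$ be the total mass of $Q_{ij}$, and let $\mu_i$ be the mean sojourn time in $i$. Throughout, the true process satisfies:

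**(A)** $\theta$ is irreducible, sojourn times are strictly positive, and every $\mu_i$ is finite.

We treat two models together. In the *semi-Markov model*, $\theta_{ii}=0$. In the *Markov renewal model*, self-transitions are allowed and recorded, and $k=1$ gives a renewal process.

Let $\pi$ be the stationary law of $\theta$. State $i$ is entered at rate $\nu_i=\pi_i/\sum_j\pi_j\mu_j$. For a pair $e=(i,j)$, define the *flow* $M_e=\nu_iQ_{ij}$ and its total mass $m_e$, and put
$$G_e(x)=M_e[x,\infty),\qquad G_i=\sum_jG_{ij}.$$
The flows are *balanced*:
$$\sum_jm_{ij}=\sum_jm_{ji}=\nu_i.\tag{1}$$
The set of feasible transitions is $\mathcal E=\{e:m_e>0\}$. For these we write $F_e=M_e/m_e$ and $S_e=G_e/m_e$. Survival functions are left-continuous, and a subscript $+$ denotes a right limit.

In the stationary process, the first sojourn is of type $e$ and ends in $dx$ with probability $G_e(x)\,dx$ (Alvarez, 2005, Theorem 2.2). Sojourns of type $e$ that start in $ds$ and have length in $dx$ occur with intensity $ds\,M_e(dx)$. The state probabilities are $P_i=\nu_i\mu_i=\int_0^\infty G_i$.

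### 2.2 What a window identifies

Take $n$ windows of length $T$. We use the following counting measures on $(0,T)$, each divided by $n$:

- $C_e$ records the lengths of complete sojourns of type $e$;
- $L_e$ records the observed lengths of first sojourns that end with a transition $e$;
- $D_i$ records the observed lengths of last sojourns in $i$, in windows with a transition.

Let $O_i$ be the fraction of windows spent in $i$ without a transition, and let $N_e=(C_e+L_e)(0,T)$. With $w(x)=T-x$, the intensity above gives
$$\mathbb EC_e=wM_e,\quad \mathbb EL_e=G_e\,dx,\quad \mathbb ED_i=G_i\,dx,\quad \mathbb EO_i=\int_T^\infty G_i,\quad \mathbb EN_e=Tm_e.\tag{2}$$

**Proposition 2.1.** *The law of a window determines, and is determined by, the $m_e$, the $P_i$, and the restrictions of the $M_e$ to $(0,T)$.*

*Proof.* One direction follows from (2). Conversely, these quantities give the law of the first transition before $T$, the kernel on $(0,T)$, and the probabilities $P_i-\int_0^TG_i$ of no transition. ∎

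Hence $\theta_{ij}=m_{ij}/\nu_i$ and $\mu_i=P_i/\nu_i$ are identified, however short the window. So are the mean passage times, which solve $\xi_{ij}=\mu_i+\sum_{l\ne j}\theta_{il}\xi_{lj}$, and likewise the mean time to failure. Stationarity is essential here. For trajectories that start at a jump, a fixed horizon does not identify the mean time to failure (Trevezas, Hamdaoui and Votsi, 2026).

## 3 Maximum likelihood estimation

As in the renewal case, we must allow mass to escape to infinity. A *parameter* consists of balanced finite measures $M_e$ on $(0,\infty)$ and numbers $\rho_i\ge0$ such that
$$R_i(x):=\rho_i+\int_x^\infty G_i\quad\text{satisfies}\quad\sum_iR_i(0)=1.$$
Here $\nu_i$ is defined by (1), $P_i=R_i(0)$, and $\rho_i$ is the probability of never leaving $i$. In the semi-Markov model we also require $M_{ii}=0$. Every process satisfying (A) is a parameter with $\rho=0$.

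Suppose a window of length $T$ visits $j_0,\dots,j_\tau$ for observed times $x_0,\dots,x_\tau>0$. Its nonparametric likelihood, in the sense of Kiefer and Wolfowitz (1956), is
$$
\begin{cases}
\displaystyle G_{j_0j_1}(x_0)\prod_{l=1}^{\tau-1}\frac{M_{j_lj_{l+1}}\{x_l\}}{\nu_{j_l}}\cdot\frac{G_{j_\tau}(x_\tau)}{\nu_{j_\tau}},&\tau\ge1,\\[2mm]
R_{j_0}(T),&\tau=0,
\end{cases}\tag{3}
$$
with $0/0=0$. The second line is an integrated tail, as (2) requires. Equation (3) of Alvarez (2005) omits this integration.

Let $\mathcal L$ be the product of (3) over the windows. An *NPMLE* is any parameter that maximizes $\mathcal L$. The feasible set $\mathcal E$ need not be known.

## 4 A convex program for the likelihood

The denominators in (3) obstruct concavity in $M$. Passing to logarithms removes that obstacle, but makes the equations (1) and $G_i=\sum_jG_{ij}$ nonlinear. We replace these equations by inequalities and show that nothing is lost.

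In this section the windows may have different lengths. Let $t_1<\dots<t_d$ be the distinct observed durations, including the lengths of windows without transitions. For $i,j\in\mathcal K$ and $1\le l\le d$, introduce nonnegative variables $z=(u_{ijl},g_{ijl},a_{il},r_{il})$. With $g_{ij,d+1}=a_{i,d+1}=0$, impose
$$
\begin{aligned}
&\text{(a)}\ \ u_{ijl}+g_{ij,l+1}\le g_{ijl},&&\text{(b)}\ \ \textstyle\sum_ju_{ijl}+a_{i,l+1}\le a_{il},\\
&\text{(c)}\ \ \textstyle\sum_jg_{ijl}\le a_{il},&&\text{(d)}\ \ \textstyle\sum_ig_{ij1}\le a_{j1},\\
&\text{(e)}\ \ (t_{l+1}-t_l)a_{i,l+1}+r_{i,l+1}\le r_{il}\ \ (l<d),\quad&&\text{(f)}\ \ \textstyle\sum_i(t_1a_{i1}+r_{i1})\le1.
\end{aligned}\tag{4}
$$
Let $\mathcal L^*(z)$ be the monomial obtained from $\mathcal L$ by replacing $M_{ij}\{t_l\}$, $G_{ij}(t_l)$, $G_i(t_l)$, $R_i(t_l)$ and $\nu_i$ by $u_{ijl}$, $g_{ijl}$, $a_{il}$, $r_{il}$ and $a_{i1}$, respectively.

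**Theorem 4.1.** *In either model, and for every finite sample:*

1. *An NPMLE exists, and $\max\mathcal L$ equals the maximum of $\mathcal L^*$ subject to (4). From any feasible $z$ one can explicitly construct a parameter with $\mathcal L\ge\mathcal L^*(z)$.*
2. *In the variables $\ln z$, this maximum is the supremum of the linear function $\ln\mathcal L^*$ under convex constraints.*
3. *All NPMLEs have the same $\nu$, and the same value of every factor in (3) for every observed window.*

### 4.1 Maximization

Problem (4) is a geometric program with $O(k^2d)$ variables and constraints, so standard convex solvers apply (Boyd and Vandenberghe, 2004, Section 4.5). The estimator is recovered by Steps 2 and 3 of Appendix A. The closest device we know is that of Trendelkamp-Schroer, Wu and Noé (2016). They use logarithmic coordinates to turn the conditional likelihood of a reversible Markov chain into a saddle point problem. Theorem 4.1 concerns the full likelihood and does not assume reversibility.

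### 4.2 Markov chains

The same relaxation applies to stationary continuous time Markov chains, whose two-state case is studied by Alvarez (2006). Suppose that $n_i$ windows start in $i$, that $n_{ij}$ jumps $i\to j$ are seen, and that the total time spent in $i$ is $T_i$. The log-likelihood is
$$\sum_in_i\ln P_i+\sum_{i\ne j}n_{ij}\ln(m_{ij}/P_i)-\sum_iT_i\nu_i/P_i,$$
which is concave in $(\ln m,\ln\nu,\ln P)$. Relax the constraints to $\sum_jm_{ij}\le\nu_i$, $\sum_im_{ij}\le\nu_j$ and $\sum_iP_i\le1$.

The supremum is unchanged. Indeed, we may increase $m$ until (1) holds, subtract each $m_{ii}$ from $\nu_i$ and delete it, and rescale $(m,\nu,P)$ so that $\sum P_i=1$. None of these operations lowers the likelihood.

## 5 Efficiency

From now on we observe $n$ i.i.d. windows of a fixed length $T$. A hat denotes any measurable choice of NPMLE. Efficiency is meant in the sense of the convolution theorem (van der Vaart, 1998, Chapter 25), relative to the nonparametric submodels constructed in Appendix B.3.

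**Theorem 5.1.** *Assume (A), in either model.*

1. *Almost surely,*
$$\max_e\sup_{0\le x<T}(T-x)\Big(\sqrt{\hat G_e(x)}-\sqrt{G_e(x)}\Big)^2=O\big((\ln n)^4/n\big).$$
2. *For every $t_0<T$, the process*
$$\sqrt n\,\Big((\hat G_e(t)-G_e(t))_{e,\ 0\le t\le t_0},\ (\hat P_i-P_i)_i\Big)$$
*converges weakly, in the uniform norm, to a tight centred Gaussian process. Each coordinate is asymptotically linear with the efficient influence function, and the estimator is regular and efficient.*

Since $G_e(0)=m_e$, the delta method (van der Vaart, 1998, Section 25.7) gives the following.

**Corollary 5.2.** *Under (A), the plug-in estimators of $\theta_{ij}$, $\mu_i$, $\xi_{ij}$, and of $F_e$ on $[0,t_0]$ for $e\in\mathcal E$ and $t_0<T$, are jointly asymptotically normal and efficient. Here $\hat\mu_i=\hat P_i/\hat\nu_i$.*

**Remark 5.3.** The restriction $t_0<T$ cannot be removed in general. Suppose $G_e(T)>0$ and $F_e$ has a density bounded away from zero near $T$. Then the efficiency bound for $G_e(t)$ diverges at least logarithmically as $t\uparrow T$; see the end of Appendix B.3. We do not claim that the power of $\ln n$ in part 1 is optimal.

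## 6 Efficiency proof

The proof has two stages. First we compare the NPMLE with a product-limit estimator based on the time-reversed windows, which gives a nearly parametric rate. Reversed product-limit estimators are discussed by Gill and Keiding (2010). We then expand the score equation in a truncated efficient direction.

Integrals are over $[0,T)$ unless indicated. We write $\lesssim$ for inequality up to a constant depending on the true process, $T$ and $t_0$, and we take $n$ large. Put $y_e=wG_e$, $y_i=wG_i$ and $R_i=R_i(T)$. The norm $\|\chi\|_V$ is the supremum of $|\chi|$ plus the total variation of $\chi$. When a formula involves $e$, the indices $i$ and $j$ are its endpoints.

### 6.1 The reduced likelihood and its rate

Each factor (3) is homogeneous of degree one in $(M,\rho)$. Since $\ln x\le x-1$, an NPMLE therefore maximizes $n^{-1}\ln\mathcal L$ minus the total mass $\sum_i(\int G_i+R_i)$, without the normalization.

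In that problem $R_i$ is a free variable: move the mass of $M$ beyond $T$ to $T$ and adjust $\rho_i$. Hence $\hat R_i=O_i$, and $\hat M$ maximizes, over all balanced flows allowed by the model,
$$\ell(M)=\ell_0(m)+\sum_e\ell_e(F_e)+\sum_i\Big(\int\ln G_i\,dD_i-\int G_i\,dx\Big),\tag{5}$$
where
$$\ell_0(m)=\sum_eN_e\ln\frac{m_e}{\nu_j},\qquad \ell_e(F)=\int\ln F\{x\}\,dC_e+\int\ln S\,dL_e.$$

**Lemma 6.1.** *Let $\eta=c_0(\ln n)^2/n$ with $c_0$ large. There are events $\Omega_n$ of probability $1-O(n^{-2})$ on which the following hold. Only feasible transitions occur, and $D_i(0,n^{-4})=0$. For every $Z$ among the $C_e,L_e,D_i$, with $\bar Z=\mathbb EZ$, every interval $J$ and every $\chi$ of bounded variation,*
$$|Z(J)-\bar Z(J)|\le\sqrt{\eta\bar Z(J)}+\eta,\tag{6}$$
$$\Big|\int\chi\,d(Z-\bar Z)\Big|\lesssim\Big(\eta\|\chi\|_V\int|\chi|\,d\bar Z\Big)^{1/2}+\eta\|\chi\|_V.\tag{7}$$

**Lemma 6.2.** *On $\Omega_n$, every NPMLE satisfies $w(\sqrt{\hat G_e}-\sqrt{G_e})^2\lesssim(\ln n)^4/n$ on $[0,T)$, for all pairs $e$.*

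Part 1 of Theorem 5.1 follows from these lemmas by Borel–Cantelli.

### 6.2 Scores

For a distribution $F$ and a bounded function $q$ vanishing on $[T,\infty)$, put
$$\varphi(x)=\int_{(0,x)}q\,dF,\qquad b=\varphi-qS_+.\tag{8}$$
For small $s$, the measure $(1+sb)\,dF$ is a distribution with survival function $S(1+s\varphi)$. For any distribution $F'$ we have $w\,dF'+S'dx=-d(wS')$, so Fubini's theorem gives
$$\int bw\,dF'+\int\varphi S'\,dx=\int qw\,(S'_+\,dF-S_+\,dF').\tag{9}$$

A *direction* is a triple $v=(c,q,\beta)$ where:

- $c$ is a real array supported on $\mathcal E$ with $\sum_jc_{ij}=\sum_jc_{ji}=:c_{\cdot i}$;
- $q_e\in L^2(wS_eS_{e+}M_e)$ for $e\in\mathcal E$, with norm $\|q_e\|$;
- $\beta=(\beta_i)$ is indexed by the states with $R_i>0$.

Define $\varphi_e,b_e$ by (8), let $p_e=G_e/G_i$ with $0/0=0$, and set
$$\psi_i=\sum_{j:(i,j)\in\mathcal E}p_{ij}\,(c_{ij}/m_{ij}+\varphi_{ij}).$$
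The averaged score and the information form are
$$\dot\ell_n(v)=\sum_eN_e\Big(\frac{c_e}{m_e}-\frac{c_{\cdot j}}{\nu_j}\Big)+\sum_e\Big(\int b_e\,dC_e+\int\varphi_e\,dL_e\Big)+\sum_i\int\psi_i\,(dD_i-G_i\,dx)+\sum_i\beta_i(O_i-R_i),$$
$$I(v,v')=I_0(c,c')+\sum_e\langle q_e,q_e'\rangle+\sum_i\int\psi_i\psi_i'G_i\,dx+\sum_i\beta_i\beta_i'R_i,$$
where $I_0(c,c')=T\big(\sum_ec_ec'_e/m_e-\sum_jc_{\cdot j}c'_{\cdot j}/\nu_j\big)$. Sums over $e$ run over $\mathcal E$. For unbounded $q$, the score is defined by continuity in $L^2$.

We consider the functionals $\Phi(M)=\sum_e\int G_e\,d\omega_e$ of two kinds:

- one $\omega_e$ is the point mass $\delta_t$, with $0\le t\le t_0$, and the others vanish;
- $\omega_{ij}$ is Lebesgue measure for one state $i$ and all feasible $j$, and the others vanish.

For a signed measure $\lambda$, put
$$q_e[\lambda](u)=\frac{\int_{(u,T)}G_e\,d\lambda}{w(u)G_e(u)S_e(u+)},$$
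with value zero where $S_e(u+)=0$.

**Lemma 6.3.** *We have $\mathbb E\dot\ell_1(v)^2\le I(v,v)\asymp|c|^2+\sum\|q_e\|^2+|\beta|^2$, and*
$$\|q_e[\delta_t]\|^2\le G_e(t)/w(t),\qquad\|q_e[h\,dx]\|^2\le4\int h^2G_e\,dx.\tag{10}$$
*The efficient influence function of $R_i$ is $O_i-R_i$, computed from one window. That of $\Phi$ is $\dot\ell_1(v)$, for a direction $v=(c,q,0)$ with the following properties, uniformly in $\Phi$.*

1. *With $\lambda_e=\omega_e-\psi_i\,dx$, we have $q_e=q_e[\lambda_e]$, and $I_0(c,c')=\sum_ec_e'\int S_e\,d\lambda_e$ for all $c'$.*
2. *$|c|^2+\sum_i\int\psi_i^2\,y_i^{-1/32}G_i\,dx\lesssim1$.*
3. *For $\Phi=G_e(t)$, the map $t\mapsto(c,(\psi_i\sqrt{G_i})_i)$, with the $L^2(dx)$ norm on the functions, is Lipschitz with respect to $|\sqrt{G_e(t)}-\sqrt{G_e(t')}|$.*

### 6.3 Linearization

Work on $\Omega_n$, and put $a=(\ln n)^5/n$ and $\varepsilon=n^{-1/100}$. Call a term *negligible* if it is $o(n^{-1/2})$ uniformly in $\Phi$. Let $u_e=|\sqrt{\hat G_e}-\sqrt{G_e}|$. Lemma 6.2 at $x=0$ shows that $u_e$ is bounded, and hence
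$$wu_e^2\lesssim a,\qquad\int u_e^2\,dx\lesssim a,\qquad|\hat m_e-m_e|\lesssim\sqrt a,\qquad\hat m_e\lesssim a\ \ (e\notin\mathcal E).\tag{11}$$

**Truncation.** Let $v$ be the direction of Lemma 6.3. Let $\lambda_e^\varepsilon$ be the restriction of $\lambda_e$ to the interval $J_e=\{y_e\ge\varepsilon\}$. Put $q_e^\varepsilon=q_e[\lambda_e^\varepsilon]$ and $v^\varepsilon=(c,q^\varepsilon,0)$, with associated functions $\varphi^\varepsilon,b^\varepsilon,\psi^\varepsilon$.

Outside $J_e$ we have $G_e\le G_i(\varepsilon/y_i)^{1/32}$. So property 2 and (10) give
$$\int_{J_e^c}(1+\psi_i^2)G_e\,dx\lesssim\varepsilon^{1/32},\qquad I(v-v^\varepsilon,v-v^\varepsilon)\lesssim\varepsilon^{1/32}.\tag{12}$$

The function $q_e^\varepsilon$ vanishes from the right endpoint of $J_e$ onward. Before that point, its denominator is monotone and $\gtrsim\varepsilon^2$. Thus $\|q_e^\varepsilon\|_V\lesssim\varepsilon^{-2}$.

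Define $\hat\varphi_e,\hat b_e$ by (8) from $q_e^\varepsilon$ and $\hat F_e$. On $J_e$, (11) gives $|\hat S_e-S_e|\lesssim\sqrt{a/\varepsilon}$. Integration by parts then gives
$$\|\hat\varphi_e\|_V+\|\hat b_e\|_V+\|\varphi^\varepsilon_e\|_V+\|b^\varepsilon_e\|_V\lesssim\varepsilon^{-2},\qquad|\hat\varphi_e-\varphi_e^\varepsilon|+|\hat b_e-b_e^\varepsilon|\lesssim\varepsilon^{-3}\sqrt a.\tag{13}$$

Differentiate (5) along $\hat m+sc$ and $(1+s\hat b_e)\,d\hat F_e$, $e\in\mathcal E$. This path is balanced and stays in the model for small $s$ of either sign. Therefore
$$0=\sum_eN_e\Big(\frac{c_e}{\hat m_e}-\frac{c_{\cdot j}}{\hat\nu_j}\Big)+\sum_e\Big(\int\hat b_e\,dC_e+\int\hat\varphi_e\,dL_e\Big)+\sum_i\int\hat\psi_i\,(dD_i-\hat G_i\,dx),\tag{14}$$
where $\hat\psi_i=\sum_{j:(i,j)\in\mathcal E}\hat p_{ij}(c_{ij}/\hat m_{ij}+\hat\varphi_{ij})$. We expand the three sums in turn.

**First sum.** The array $\hat m-m$ is balanced and is $O(a)$ off $\mathcal E$. By linear algebra, it lies within $O(a)$ of a balanced array supported on $\mathcal E$. Apply Taylor's formula, the estimate $N_e=Tm_e+O(\sqrt\eta)$, and property 1. The first sum equals the corresponding part of $\dot\ell_n(v^\varepsilon)$, minus
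$$\sum_e(\hat m_e-m_e)\int S_e\,d\lambda_e,$$
up to $O(a)$. By (11) and (12), replacing $\lambda_e$ by $\lambda_e^\varepsilon$ here has a negligible effect.

**Second sum.** Apply (9) to the pair $(\hat F_e,F_e)$, and drop the index $e$:
$$\int\hat b\,d\bar C+\int\hat\varphi\,d\bar L=-m\int q^\varepsilon wSS_+\,d(\hat S/S)=-m\int(\hat S-S)\,d\lambda^\varepsilon.$$
The last step is Fubini's theorem. In the centred integrals against $C-\bar C$ and $L-\bar L$, we may replace $\hat b,\hat\varphi$ by $b^\varepsilon,\varphi^\varepsilon$. By (7) and (13), the error is $O(\varepsilon^{-3}a^{3/4})$, which is negligible. Also $\int b^\varepsilon d\bar C+\int\varphi^\varepsilon d\bar L=0$ by (9).

Thus the second sum equals the corresponding part of $\dot\ell_n(v^\varepsilon)$, minus $\sum_em_e\int(\hat S_e-S_e)\,d\lambda_e^\varepsilon$, up to negligible terms.

**Third sum.** Let $B_i=\sum_j|\hat G_{ij}-G_{ij}|$. Then $|\hat p_e-p_e|\max(\hat G_i,G_i)\le2B_i$. By (11),
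$$\int B_i\,dx\lesssim\sqrt a,\qquad\int\frac{B_i^2}{\max(\hat G_i,G_i)}\,dx\lesssim a.$$
By (13), $|\hat\psi_i-\psi_i^\varepsilon|\lesssim\varepsilon^{-3}\sqrt a+\varepsilon^{-2}\sum_j|\hat p_{ij}-p_{ij}|$. Consequently
$$\int|\hat\psi_i-\psi_i^\varepsilon|\,G_i\,dx\lesssim\varepsilon^{-3}\sqrt a,\qquad\int|\hat\psi_i-\psi_i^\varepsilon|\,|\hat G_i-G_i|\,dx\lesssim\varepsilon^{-3}a.$$

On $\{y_i\ge n^{-3/4}\}$, both $G_i$ and $\hat G_i$ are $\gtrsim n^{-3/4}$. Since $|dp_e|\le|dG_i|/G_i$, and likewise for $\hat p_e$, the variation of $\hat\psi_i-\psi_i^\varepsilon$ on this interval is $O(\varepsilon^{-2}\ln n)$. So (7) shows that its integral against $D_i-\bar D_i$ over the interval is negligible. On the complement, $D_i+\bar D_i$ has mass $O(n^{-3/4})$ and the integrand is $O(\varepsilon^{-2})$, so that part is negligible too.

Thus the third sum equals the corresponding part of $\dot\ell_n(v^\varepsilon)$, minus $\sum_i\int\psi_i^\varepsilon(\hat G_i-G_i)\,dx$, up to negligible terms.

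**Collecting terms.** The product $(\hat m_e-m_e)\int(\hat S_e-S_e)\,d\lambda_e^\varepsilon$ is $O(\varepsilon^{-2}a)$. Infeasible pairs contribute $O(\varepsilon^{-2}a)$. Hence (14) becomes
$$\dot\ell_n(v^\varepsilon)=\sum_e\int(\hat G_e-G_e)\,(d\lambda_e^\varepsilon+\psi_i^\varepsilon\,dx)+\text{negligible terms}.$$
The measure in parentheses is $\omega_e-1_{J_e^c}\omega_e+h_e\,dx$, where $h_e=\psi_i^\varepsilon-\psi_i1_{J_e}$.

By (12), $\int h_e^2G_e\lesssim\varepsilon^{1/32}$. Off $J_e$ we have $|h_e|\lesssim\varepsilon^{-2}$, and on $J_e$ we have $u_e\le\sqrt{G_e}$. Since $|\hat G_e-G_e|\le2u_e\sqrt{G_e}+u_e^2$,
$$\int|h_e||\hat G_e-G_e|\,dx\lesssim\sqrt a\,\varepsilon^{1/64}+\varepsilon^{-2}a,\qquad\int_{J_e^c}|\hat G_e-G_e|\,d\omega_e\lesssim\sqrt{a\varepsilon}+a.$$
Both bounds are negligible. We have proved that, uniformly in $\Phi$,
$$\Phi(\hat M)-\Phi(M)=\dot\ell_n(v^\varepsilon)+o(n^{-1/2}).\tag{15}$$

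By (12), $\sqrt n\,\dot\ell_n(v^\varepsilon-v)\to0$ in $L^2$. So each $\Phi(\hat M)$ is asymptotically linear with the efficient influence function. The same holds for $\hat P_i=\int\hat G_i+O_i$. For $e\notin\mathcal E$, $\sqrt n\,\hat G_e\to0$ uniformly, by (11).

### 6.4 Tightness

Fix $e\in\mathcal E$ and take $\Phi=G_e(t)$. Let $v_t^0$ be the direction whose only nonzero component is $q_e[\delta_t]$. Write
$$v^\varepsilon=1_{J_e}(t)\,v_t^0+v_t^\varepsilon.$$

The direction $v_t^\varepsilon$ is a linear function of $(c,\psi)$, bounded uniformly in $\varepsilon$ by (10). By property 3, the increments of $\sqrt n\,\dot\ell_n(v_t^\varepsilon)$ have $L^2$ norm $\lesssim|\sqrt{G_e(t)}-\sqrt{G_e(t')}|$. Its paths are continuous in this semimetric, whose covering numbers at radius $r$ are $O(1/r)$. Chaining in $L^2$ (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives asymptotic tightness.

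For $v_t^0$, the function $\varphi$ is monotone and bounded by $1/w(t_0)$, by (22) below. Also $b=\varphi-G_e(t)1_{(0,t)}/y_e$. So $\dot\ell_n(v_t^0)$ is a sum of centred integrals of functions with bounded $\|\cdot\|_V$ against $C_e$, $L_e$ and $p_eD_i$.

For one window these three measures have square integrable mass. Their distribution functions therefore form Donsker classes, and so do the closed symmetric convex hulls (van der Vaart and Wellner, 1996, Example 2.11.16 and Theorems 2.10.2–2.10.3). The factor $1_{J_e}(t)$ removes only terms of variance $O(\varepsilon)$, by (10). These vanish uniformly by asymptotic equicontinuity.

Together with (15), this proves weak convergence. Asymptotic linearity with the efficient influence function, combined with tightness, gives regularity and efficiency (van der Vaart, 1998, Lemma 25.23 and Section 25.7). ∎

# Appendix

## A Convexity

### A.1 Proof of Theorem 4.1

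**Step 1: from a parameter to a feasible point.** Take a parameter with $\mathcal L>0$, and put $h_j=G_j(t_1)/\nu_j\le1$. Set
$$u_{ijl}=h_jM_{ij}\{t_l\},\quad g_{ijl}=h_jG_{ij}(t_l),\quad a_{il}=G_i(t_l),\quad r_{il}=R_i(t_l).$$
The constraints (4) follow from monotonicity and (1). Each observed entry into $j$ contributes one factor $h_j>0$ to the numerator of $\mathcal L^*$, and one to the denominator, since $a_{j1}=h_j\nu_j$. Hence $\mathcal L^*(z)=\mathcal L$.

**Step 2: from a feasible point to a parameter.** Let $z$ be feasible with $\mathcal L^*(z)>0$. The row deficits $a_{i1}-\sum_jg_{ij1}$ and the column deficits $a_{j1}-\sum_ig_{ij1}$ are nonnegative and have the same total. Add to $(g_{ij1})$ a nonnegative matrix with these margins.

Suppose inductively that $\sum_jg_{ijl}=a_{il}$. We may raise each $g_{ij,l+1}$ to any value in the interval
$$[\,g_{ij,l+1},\ g_{ijl}-u_{ijl}\,],$$
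which is nonempty by (4a). Summed over $j$, the lower endpoints give at most $a_{i,l+1}$, by (4c). The upper endpoints give at least $a_{i,l+1}$, by (4b). So we can arrange that $\sum_jg_{ij,l+1}=a_{i,l+1}$.

Now define $M_{ij}\{t_l\}=g_{ijl}-g_{ij,l+1}\ge u_{ijl}$. These flows are balanced, with $\nu_i=a_{i1}$ and $G_i(t_l)=a_{il}$. Put $\rho_i=r_{i1}-\int_{t_1}^{t_d}G_i$. By (4e), $\rho_i\ge0$ and $R_i(t_l)\ge r_{il}$. By (4f), the total mass is at most one.

No numerator in (3) has decreased, and the denominators are unchanged. Rescaling to total mass one gives $\mathcal L\ge\mathcal L^*(z)$.

**Step 3: removing self-transitions.** In the semi-Markov model the data contain no self-transitions, but Step 2 may produce $m_{ii}>0$. If $m_{ii}=\nu_i$, no flow links $i$ to another state. Then delete $M_{ii}$ and add its first moment to $\rho_i$.

Otherwise, merge each run of sojourns in $i$:
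$$\nu_i'=\nu_i-m_{ii},\qquad Q'_{ij}=\sum_{l\ge0}Q_{ii}^{*l}*Q_{ij}\quad(j\ne i).$$
Then $Q_{ij}'\ge Q_{ij}$. The flow $M'_{ij}=\nu_i'Q_{ij}'$ is the convolution of $M_{ij}$ with a probability law on $[0,\infty)$. So balance is kept and $G'_{ij}\ge G_{ij}$.

The merged sojourn $X'$ is at least its first summand $X$, so $G_i'/\nu_i'\ge G_i/\nu_i$. The number of summands has mean $\nu_i/\nu_i'$. Wald's identity and the superadditivity of $(\cdot-x)^+$ give
$$\nu_i'\mathbb EX'=\nu_i\mathbb EX,\qquad\nu_i'\mathbb E(X'-x)^+\ge\nu_i\mathbb E(X-x)^+.$$
Thus $P_i$ is unchanged and $R_i'\ge R_i$. No factor of (3) decreases.

**Step 4: existence and convexity.** The constraints (4) define a compact polytope containing a strictly positive point. They imply that $u_{ijl}$ and $g_{ijl}$ are at most $\min(a_{i1},a_{j1})$, and that $a_{il}\le a_{i1}$.

Fix a state $j_l$, $l\ge1$, in a window. Pair each numerator before it with the denominator of its destination, and each numerator from it onward with the denominator of its origin. This shows that the window's monomial is at most $a_{j_l1}$. So $\mathcal L^*$ is continuous on the polytope, including where a denominator vanishes, and it attains a positive maximum. With Steps 1–3, this proves part 1.

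Strictly positive points are dense in the polytope. In the variables $\ln z$, each constraint bounds a log-sum-exp function by an affine function. This proves part 2.

**Step 5: uniqueness.** By homogeneity, (4f) is an equality at every maximizer. Let $z$ and $z'$ be maximizers. Their coordinatewise geometric mean is feasible, by Cauchy–Schwarz, and is also a maximizer. Equality in (4f) for all three points forces $a_{i1}=a'_{i1}$ for every $i$.

The arithmetic mean of $z$ and $z'$ is feasible and has these same denominators. It would be strictly better unless all variables in the numerator of $\mathcal L^*$ agreed.

Finally, an NPMLE has no mass in $(0,t_1)$, since otherwise Step 1 would give a maximizer with (4f) strict. So Step 1 leaves $\nu$ and all factors unchanged, and part 3 follows. ∎

## B Efficiency

### B.1 Proof of Lemma 6.1

Let $\zeta=\max_i\mathbb E(e^{-X}\mid\text{state }i)<1$, where $X$ is a sojourn time. Then $\mathbb P(\tau>l+1)\le e^T\zeta^l$. So we can choose $B=O(\ln n)$ with $\mathbb E\,\tau1(\tau>B)\le n^{-3}$.

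The count in $J$ from one window, set to zero when $\tau>B$, is at most $B$ and has variance at most $B\bar Z(J)$. Bernstein's inequality bounds the deviation of its average by $O\big(\sqrt{B\bar Z(J)\ln n/n}+B\ln n/n\big)$, outside probability $2n^{-4}$.

Choose $O(n)$ points such that the open gaps between them have $\bar Z$-mass at most $1/n$. Apply this bound to the $O(n^2)$ intervals made of such points and gaps. Every interval lies between two of them whose masses differ by at most $2/n$. This proves (6). The claim about $D_i(0,n^{-4})$ follows from (2).

For (7), assume $\chi\ge0$ by splitting it into positive and negative parts. For almost every $s>0$, the set $\{\chi>s\}$ is a union of $n(s)$ disjoint intervals, and $\int n(s)\,ds\le\|\chi\|_V$. By (6),
$$|(Z-\bar Z)\{\chi>s\}|\le\big(\eta\,n(s)\,\bar Z\{\chi>s\}\big)^{1/2}+\eta\,n(s).$$
Integrate over $s$ and apply Cauchy–Schwarz. ∎

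### B.2 Proof of Lemma 6.2

Work on $\Omega_n$, where $N_e=Tm_e+O(\sqrt\eta)$.

**Step 1: the product-limit estimator.** Fix $e\in\mathcal E$ and drop the index. Put
$$Y^-(x)=(C+L)[x,T),\qquad Y(x)=C[x,T)+L(x,T),\qquad Y^+(x)=(C+L)(x,T).$$
Their means are $y(x)$, $y(x)$ and $y(x+)$. Define
$$\tilde S(x)=\prod_{u<x}\frac{Y^+(u)}{Y(u)},\qquad H(x)=\prod_{u\le x}\frac{Y(u)}{Y^-(u)},$$
reading $0/0$ as $1$ in these products. Let $\tilde F$ and $-dH$ be the corresponding distributions, with any remaining mass placed at $T$. The products telescope, and give on $(0,T)$
$$NH\tilde S=Y,\qquad NH\tilde S_+=Y^+,\qquad NH\,d\tilde F=dC,\qquad-N\tilde S\,dH=dL.\tag{16}$$

Let $x_e=\max\{x:y(x)\ge c_1\eta\}$, with $c_1$ a large constant. On $(0,x_e]$, (6) shows that $Y$ and $Y^-$ equal $y(1+O(\sqrt{\eta/y}))$, and that $L\{x\}\le\eta$. Hence
$$-\ln H(x)=\int_{(0,x]}\big(1+O(\sqrt{\eta/y})\big)\frac{dL}{y}.$$
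Split $(0,x]$ into the intervals where $2^ly(x)\le y<2^{l+1}y(x)$, for $l\ge0$. The $l$th interval has $\bar L$-mass at most $2^{l+1}y(x)$. By (6) and (7), its contribution differs from $\int d\bar L/y$ by $O(\sqrt{\eta/(2^ly(x))})$.

Sum over $l$, and use $\int_0^xd\bar L/y=\ln(T/w(x))$ and (16). On $(0,x_e]$ we obtain
$$H=\frac wT\big(1+O(\sqrt{\eta/y})\big),\qquad\tilde S=S\big(1+O(\sqrt{\eta/y})\big).$$
These constants do not depend on $c_1$, so we may assume $H\asymp w$ there. Beyond $x_e$,
$$w\tilde S\le w(x_e)\tilde S(x_e+)\lesssim Y^+(x_e)\lesssim\eta,$$
and also $wS\lesssim\eta$. Therefore
$$w(\sqrt{\tilde S}-\sqrt S)^2\lesssim\eta\quad\text{on }[0,T).\tag{17}$$

**Step 2: the deviance controls a Hellinger distance.** Let $X\sim F$ be censored by an independent $U\sim-dH$, with ties counted as censored. Call the law of the resulting observation $\Pi_F$. By (16), $\Pi_{\tilde F}$ is the empirical law $(C,L)/N$. Hence
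$$\Delta_e:=\ell_e(\tilde F)-\ell_e(\hat F)=N\,\mathrm{KL}(\Pi_{\tilde F},\Pi_{\hat F})\ge N\int\big(\sqrt{d\Pi_{\tilde F}}-\sqrt{d\Pi_{\hat F}}\big)^2.$$
Restrict this integral to uncensored observations, or apply it to the events $\{X\ge x,U>x\}$ and $\{X>x,U>x\}$. We find that
$$\int H(\sqrt{d\hat F}-\sqrt{d\tilde F})^2,\qquad H(\sqrt{\hat S}-\sqrt{\tilde S})^2,\qquad H(\sqrt{\hat S_+}-\sqrt{\tilde S_+})^2$$
are all $\lesssim\Delta_e$.

On $(0,x_e]$ we may replace $H$ by $w$. Beyond $x_e$, use instead $w(x_e)(\hat S+\tilde S)(x_e+)\lesssim\Delta_e+\eta$. With $F^\circ=(1-\eta)\tilde F+\eta\delta_T$, it follows that
$$\int w(\sqrt{d\hat F}-\sqrt{dF^\circ})^2+\sup_{[0,T)}w(\sqrt{\hat S}-\sqrt{S^\circ})^2\lesssim\Delta_e+\eta.\tag{18}$$
Moreover, (17) holds with $S^\circ$ in place of $\tilde S$, and $\ell_e(F^\circ)\ge\ell_e(\tilde F)-O(\eta)$.

**Step 3: the transition probabilities.** The term $\ell_0$ is a multinomial log-likelihood for the reversed transition matrix $\theta^*_{ji}=m_{ij}/\nu_j$. Let $\Delta_0$ be the amount by which $\ell_0(\hat m)$ falls short of its maximum over all stochastic matrices. The corresponding amount for the true $m$ is $O(\eta)$. Put
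$$\Delta=\eta+\Delta_0+\sum_e\Delta_e.$$
Kullback–Leibler divergence dominates squared Hellinger distance, so $\sum_{i,j}(\sqrt{\hat\theta^*_{ji}}-\sqrt{\theta^*_{ji}})^2\lesssim\Delta$.

Let $\gamma=\sum\hat m_e/\sum m_e$. By balance,
$$(\hat\nu/\gamma-\nu)(\mathrm{Id}-\theta^*)=(\hat\nu/\gamma)(\hat\theta^*-\theta^*).$$
By irreducibility, $\mathrm{Id}-\theta^*$ is injective on row vectors with sum zero. Therefore, summing over all pairs,
$$\sum_e\big(\sqrt{\hat m_e/\gamma}-\sqrt{m_e}\big)^2\lesssim\Delta.\tag{19}$$

**Step 4: the basic inequality.** Compare $\hat M$ with the balanced flows $M_e^\circ=m_eF_e^\circ$. For each state put
$$V=G_i^\circ,\qquad U=\min(\hat G_i,n^4)+\eta,\qquad\chi=\ln\frac{U+V}{2V}.$$
The averaging in $\chi$ is the usual device for maximum likelihood (van de Geer, 1993). Both $U$ and $V$ are monotone, $\gtrsim\eta$ and $\lesssim n^4$. So $\|\chi\|_V\lesssim\ln n$.

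Since $\hat G_i(x)\le1/x$, we have $U\ge\hat G_i$ on the support of $D_i$. Also $\ln(U/V)\le2\chi$ and $2\chi V\le U-V$. Hence $\ell(\hat M)\ge\ell(M^\circ)$ implies
$$\Delta\le O(\eta)+2\sum_i\int\chi\,(dD_i-V\,dx).\tag{20}$$

Let $\Gamma(x)=D_i(x,T)-\int_x^TV$. By (17), $|\sqrt V-\sqrt{G_i}|\lesssim\sqrt{\eta/w}$. Integrating this bound and using (6) gives
$$|\Gamma(x)|\lesssim\sqrt{\eta\,w(x)}\,\big(\sqrt{V(x+)}+\sqrt{G_i(x+)}\big)+\eta\lesssim\sqrt{\eta\,w(x)V(x+)}+\eta.$$
Integration by parts in (20) then yields
$$\Delta\lesssim\eta\ln n+\sqrt\eta\sum_i\Big(|\chi(0+)|+\int\sqrt{wV_+}\,|d\chi|\Big).\tag{21}$$
In particular, $\Delta\lesssim\sqrt\eta\ln n\to0$.

Optimality under rescaling gives $\sum_i\int\hat G_i=\sum_iD_i(0,T)=\sum_i\int G_i+O(\sqrt\eta)$. By (17)–(19), $|\hat G_i/\gamma-G_i|\lesssim\sqrt{\Delta/w}$, which is integrable. Thus $\gamma=1+O(\sqrt\Delta)$.

It follows that $\hat G_i$ is bounded and that $U=\hat G_i+\eta$. With $u=\sqrt U-\sqrt V$, (18) and (19) now give
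$$wu^2\lesssim\Delta,\qquad\int w\big(\sqrt{-dU}-\sqrt{-dV}\big)^2\lesssim\Delta.$$

**Step 5: the variation of $\chi$.** The function $\chi$ is a 1-Lipschitz function of $\sqrt{U/V}=1+u/\sqrt V$. So $|\chi(0+)|\lesssim\sqrt\Delta$, and
$$\sqrt{V_+}\,|d\chi|\le|du|+|u|\,|d\ln V|.$$
The second term contributes $O(\sqrt\Delta\ln n)$ to the integral in (21).

For the first term, let $f^2$ and $g^2$ be densities of $-dU$ and $-dV$ with respect to a common measure. Put $A=\sqrt U+\sqrt{U_+}$ and $B=\sqrt V+\sqrt{V_+}$. The density of $|du|$ is
$$\Big|\frac{f^2}A-\frac{g^2}B\Big|\le|f-g|\Big(\frac fA+\frac gB\Big)+\frac fA\,\frac gB\,|A-B|.$$
Here $\int(f/A)^2\le\int|dU|/U\lesssim\ln n$, and likewise for $g/B$. Also $\sqrt w\,|A-B|\lesssim\sqrt\Delta$. Cauchy–Schwarz gives $\int\sqrt w\,|du|\lesssim\sqrt\Delta\ln n$.

So (21) becomes $\Delta\lesssim\eta\ln n+\sqrt{\eta\Delta}\ln n$, and therefore $\Delta\lesssim\eta(\ln n)^2$. The lemma follows from (17)–(19) and $\gamma=1+O(\sqrt\Delta)$. ∎

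### B.3 Proof of Lemma 6.3

**Step 1: kernel bounds.** Where $G_e>0$, put
$$\kappa_e(x)=\int_{(0,x)}\frac{d(1/G_e)}{w}\le\frac1{y_e(x)}.$$
Fubini's theorem gives $\langle q_e[\lambda],q_e'\rangle=\int G_e\varphi_e'\,d\lambda$. It also shows that the function $\varphi$ associated with $q_e[\lambda]$ is
$$\varphi_e[\lambda](x)=\int\kappa_e(x\wedge z)G_e(z)\,\lambda(dz).\tag{22}$$

For $\alpha>0$, consider the kernel
$$\Lambda_\alpha(x,z)=\frac1{\sqrt{w(x)w(z)}}\Big(\frac{w(x\vee z)}{w(x\wedge z)}\Big)^\alpha.$$
In the variable $-\ln w$ it acts as convolution with $e^{-\alpha|\cdot|}$. Its norm on $L^2(dx)$ is therefore at most $2/\alpha$, which is a form of Hardy's inequality.

Now $\sqrt{G_e(x)G_e(z)}\,\kappa_e(x\wedge z)\le\Lambda_{1/2}(x,z)$ and $\|q_e[\delta_t]\|^2=\kappa_e(t)G_e(t)^2$. This proves (10). By duality, $\int\varphi_e^2G_e\le4\|q_e\|^2$. By Jensen's inequality, $I$ is a bounded form.

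**Step 2: coercivity.** By Cauchy–Schwarz, $I_0(c,c)\ge0$, with equality only if $c_{ij}=h_jm_{ij}$ for some vector $h$. Balance then gives $h=\theta h$, so $h$ is constant. For the direction $(hm,0,0)$ we have $\psi_i=h$ wherever $G_i>0$.

Thus $I$ is positive definite on the finite dimensional space of directions $(c,0,0)$. Since $I(v,v)\ge\sum\|q_e\|^2+\sum\beta_i^2R_i$, the triangle inequality gives the norm equivalence.

**Step 3: submodels.** Let $v'$ have bounded $q'$. Replace $m$ by $m+sc'$ and $dF_e$ by $(1+sb_e')\,dF_e$. Next, stretch the sojourn lengths beyond $T$ by $x\mapsto T+h_i(x-T)$, with $h_i$ chosen so that $R_i$ becomes $R_i(1+s\beta_i')$. Finally, divide all flows by the total mass. The derivative of that mass at $s=0$ is
$$z(v')=\sum_i\Big(\int\psi_i'G_i+\beta_i'R_i\Big).$$
For small $s$, the resulting process satisfies (A).

The likelihood ratio of a window is a product of $O(\tau+1)$ factors whose logarithms have uniformly bounded first and second derivatives in $s$. Also $\tau$ has an exponential moment. So the submodel is differentiable in quadratic mean, with score $\dot\ell_1(v')$.

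For bounded $q$, the variable $\dot\ell_1(v)+z(v)$ is linear in the counts. Its mean under the submodel is therefore given by (2). In (9), the substitution $S'=S(1+s\varphi')$ makes the right side equal to $s\int qq'wSS_+\,dF$. Differentiating the mean at $s=0$ gives
$$\mathbb E\,\dot\ell_1(v)\dot\ell_1(v')=I(v,v')-z(v)z(v').\tag{23}$$
Bounded directions are dense, so the score and (23) extend by continuity.

**Step 4: the influence function.** The linear form
$$\dot\Phi(v')=\sum_e\int(c_e'S_e+G_e\varphi_e')\,d\omega_e$$
is bounded uniformly in $\Phi$, by (10). Let $v$ be its Riesz representer, so that $I(v,v')=\dot\Phi(v')$ for all $v'$. Taking $v'=(m,0,1)$ gives $z(v)=\Phi$.

The derivative of $\Phi$ along the submodel is $\dot\Phi(v')-\Phi\,z(v')$. By (23), this equals $\mathbb E\dot\ell_1(v)\dot\ell_1(v')$. So $\dot\ell_1(v)$ is a gradient in the closed span of the scores, which makes it the efficient influence function. The same argument applies to $R_i$, with the direction in which only $\beta_i=1$ is nonzero.

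Varying $\beta'$, $q'$ and $c'$ separately gives $\beta=0$ and property 1. Coercivity gives $|c|\lesssim1$.

**Step 5: the weighted bound.** By property 1 and (22), $f=\psi_i\sqrt{G_i}$ solves $f+Kf=g\sqrt{G_i}$ in $L^2(\{G_i>0\},dx)$, where
$$K(x,z)=\sum_j\frac{G_{ij}(x)G_{ij}(z)\,\kappa_{ij}(x\wedge z)}{\sqrt{G_i(x)G_i(z)}},\qquad g=\sum_jp_{ij}\Big(\frac{c_{ij}}{m_{ij}}+\varphi_{ij}[\omega_{ij}]\Big).$$
The bound on $\kappa$ gives $|g|\lesssim1+\ln(T/w)$. The operator $K$ is positive semidefinite, so $\|(1+K)^{-1}\|\le1$.

We use the conjugation argument of Combes and Thomas (1973). For $x\le z$, put $\varrho=y_i(x)/y_i(z)\ge w(x)/w(z)$. Then
$$0\le K(x,z)\le\varrho^{-1/2}\big(w(x)w(z)\big)^{-1/2}.$$
Let $\Theta=\min(y_i^{-1/64},B)$ for a constant $B$. The kernel of $\Theta K\Theta^{-1}-K$ is bounded in absolute value by
$$K\cdot(\varrho^{1/64}-1)\le\tfrac1{16}\varrho^{1/4}K\le\tfrac1{16}\Lambda_{1/4}.$$
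Its norm is thus at most $1/2$, and so $\|\Theta f\|_2\le2\|\Theta g\sqrt{G_i}\|_2$. The right side is bounded uniformly in $B$, because $\int(1+\ln(T/w))^2w^{-1/32}\,dx<\infty$. Letting $B\to\infty$ proves property 2.

**Step 6: dependence on $t$.** Let $v_t$ represent $G_e(t)$, and let $v_t^0$ be as in Section 6.4. The function $\psi$ of $v_t^0$ is $\psi_t^0(x)=p_e(x)\kappa_e(x\wedge t)G_e(t)$. For every $v'$,
$$I(v_t-v_t^0,v')=c_e'S_e(t)-\int\psi_t^0\psi_i'G_i\,dx.$$
By coercivity, it suffices to prove the Lipschitz property for $S_e(t)$, where it is clear, and for $\psi_t^0$.

For $t<t'\le t_0$, the definition of $\kappa_e$ gives
$$|\kappa_e(x\wedge t')G_e(t')-\kappa_e(x\wedge t)G_e(t)|\lesssim\frac{G_e(t)-G_e(t')}{G_e(x\wedge t)}.$$
Since $p_e^2G_i\le G_e(x)\le G_e(x\wedge t)$,
$$\int(\psi^0_{t'}-\psi_t^0)^2G_i\,dx\lesssim\frac{(G_e(t)-G_e(t'))^2}{G_e(t)}\le4\big(\sqrt{G_e(t)}-\sqrt{G_e(t')}\big)^2.$$
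This proves property 3. ∎

*Proof of Remark 5.3.* For $\Phi=G_e(t)$ we have $\dot\Phi(v_t^0)=\|q_e[\delta_t]\|^2$. By Step 1, $I(v_t^0,v_t^0)\le5\|q_e[\delta_t]\|^2$. Cauchy–Schwarz gives $I(v_t,v_t)\ge\|q_e[\delta_t]\|^2/5$.

By (23), the efficiency bound is therefore at least $G_e(t)^2(\kappa_e(t)/5-1)$. Under the hypothesis of the remark, $\kappa_e(t)\gtrsim\ln(1/(T-t))$ as $t\uparrow T$. ∎
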